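# Communication-Free Model Predictive Control for Linear Systems With Shared Resource Constraints: A Feasibility Guarantee Independent of Network Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines, up to a logarithmic factor for a fixed number of resources, how much of the feasible set of centralized model predictive control (MPC) can be retained without communication. We consider $M$ decoupled, disturbance-free linear systems of order at most $n$ with symmetric local constraints. They share $p$ resources, and each consumption is a seminorm of the local state and input. We design an MPC scheme that sends no messages: each subsystem assigns itself a budget from its own state and fixed prices. All constraints hold and the state converges exponentially on the centralized feasible set scaled by $1/\rho$, where $\rho=O(pn\log 2n)$. This factor does not depend on $M$, the horizon, or the system matrices, whereas equal shares guarantee only $\rho=M$. Conversely, for $p=1$ and any fixed number of communication rounds per sample, there are strongly connected networks on which every deterministic distributed controller has $\rho\ge n/72$. If contributions to a global constraint may cancel, no size-independent factor is possible without communication.**

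***Index Terms*—Distributed model predictive control (DMPC), feasible set, fundamental limits, global constraints, time-varying directed graphs.**

## I. Introduction

In many networked systems, the subsystems evolve independently but draw on a common supply of power, fuel, or actuation. Distributed model predictive control (DMPC) enforces the resulting global constraints by communication. Sequential and parallel-update methods improve a jointly feasible plan [2], [3]. Dual methods iterate on the prices of the constraints at each sample [4], [5]. Jin, Li, Yan, and Cao [1] extended the dual approach to time-varying directed graphs, using a push-sum iteration and a distributed stopping test. More recently, [6] obtained an $O(1/k)$ dual rate on time-varying digraphs with doubly stochastic weights, and [7] maintained collision constraints with one exchange per sample, starting from a feasible initialization.

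These methods need either network-wide coordination or a jointly feasible plan before the first input is applied. On a large or unreliable network, neither may be available. The usual fallback gives each of the $M$ subsystems a fixed share of every resource, and it guarantees only the centralized feasible set scaled by $1/M$. This raises a question that precedes the design of any protocol: how much of the feasible set actually depends on communication?

For resource constraints, we show that the answer is governed by the order $n$ of a single subsystem, and not by $M$. We assume nominal dynamics, symmetric local constraints, and consumptions given by seminorms. Theorem 1 gives a controller without communication that operates on the centralized feasible set scaled by $1/O(pn\log 2n)$, where $p$ is the number of resources. It therefore applies to every sequence of communication graphs, connected or not. Theorem 2 shows that a factor of order $n$ is unavoidable on large rings, even with any fixed number of rounds per sample and unlimited message length. Thus, for one resource and in the worst case over networks, a bounded number of rounds improves on silence by at most a factor $O(\log 2n)$. These results concern feasibility and stability, not closed-loop cost, and the absolute constant in Theorem 1 is large.

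Two difficulties arise. 1) A central planner can stagger short bursts of consumption, so its plan does not bound the sum of the individual peaks. 2) The subsystems may act on widely different time scales, and none of them knows at which scale the resource is scarce. For the first, we prove that any trajectory can be replaced by one whose peaks are $O(n)$ times its local averages. For the second, we prove that trajectories optimized for different time scales can be joined into one, with a loss that does not accumulate over the scales.

The viewpoint is related to linear programming with local information [8], where the guarantee depends on the number of agents sharing a constraint. It is also related to oblivious routing, where the loss is polylogarithmic in undirected graphs [9] but can be polynomial in directed ones [10]. In control, competitive ratios have been used for limited model information [11], and size-independent guarantees are known for locally coupled unconstrained problems [12]. To our knowledge, no guarantee independent of both $M$ and the horizon was known for hard global constraints without communication.

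Our proofs borrow three ideas: combining time shifts of a trajectory [13], bounding a total sensitivity by the dimension [14], and using a determinant as a potential [15]. The smoothing step is an analog, for controlled trajectories, of pointwise inequalities for exponential sums [16], [17].

Section II formulates the problem, and Section III presents the algorithm and the main results. Section IV constructs the required trajectories. Section V proves feasibility and stability, Section VI gives the worst-case examples, and Section VII concludes.

The notations: $\mathbb Z^M=\{1,\dots,M\}$ and $\|x\|_Q^2=x^TQx$. Time indices are integers. A set $\Omega$ is symmetric if $\Omega=-\Omega$.

## II. Problem Formulation and Preliminaries

### A. System Description

Consider the subsystems

$$x^i(t+1)=A^ix^i(t)+B^iu^i(t),\qquad i\in\mathbb Z^M \tag{1}$$

with local constraints

$$x^i(t)\in\mathcal X^i,\qquad u^i(t)\in\mathcal U^i \tag{2}$$

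and global constraints

$$\sum_{i=1}^M g_r^i(x^i(t),u^i(t))\le 1,\qquad r\in\mathbb Z^p. \tag{3}$$

*Assumption 1:* Each pair $(A^i,B^i)$ is controllable and has order at most $n$. Subsystem $i$ measures only $x^i$. It knows its own data and the integers $n$, $p$, and $N$, where $N$ is the horizon introduced below.

*Assumption 2:* The sets $\mathcal X^i$ and $\mathcal U^i$ are symmetric compact polytopes with the origin in their interiors. Each $g_r^i$ is a seminorm of $(x^i,u^i)$.

*Remark 1:* Examples of (3) are $\sum_i\|u^i\|_1\le1$ and $\sum_i|\Psi_x^ix^i+\Psi_u^iu^i|\le1$ with row vectors $\Psi_x^i,\Psi_u^i$. The latter implies the signed constraint of [1]. A signed constraint also allows one subsystem to cancel the contribution of another. Our comparison with centralized control does not cover such cancellation, and Section VI-B shows that it cannot.

Each sampling period contains $\sigma$ communication rounds, each with its own directed graph. A *distributed controller* is any deterministic rule by which each subsystem computes its messages and inputs from its measurements and the messages it has received. Messages have unlimited length, and the rule may be designed with knowledge of all models and graphs.

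### B. Optimization Problem

Given weights $Q^i,R^i>0$, let $K^i$ be the linear quadratic regulator gain and $P^i$ the Riccati solution. Fix numbers $\eta^i>0$ with $\sum_i\eta^i\le1$, for example $\eta^i=1/M$. Let the terminal set $\mathcal X_t^i$ be a symmetric compact polytope with the origin in its interior such that, for all $x\in\mathcal X_t^i$ and all $r$,

$$(x,K^ix)\in\mathcal X^i\times\mathcal U^i,\quad (A^i+B^iK^i)x\in\mathcal X_t^i,\quad g_r^i(x,K^ix)\le\eta^i. \tag{4}$$

A *trajectory* is a sequence $w(t)=(x(t),u(t))$ obeying (1). Let $\mathcal W^i(x)$ be the set of trajectories on $t\ge0$ that start at $x$, satisfy (2) for $t<N$, have $x(N)\in\mathcal X_t^i$, and use $u=K^ix$ for $t\ge N$.

The feasible set $\mathcal F_N$ of centralized MPC consists of all $(x^1,\dots,x^M)$ for which some $w^i\in\mathcal W^i(x^i)$ jointly satisfy (3). Every state that any controller can steer to the origin under (2) and (3) belongs to $\mathcal F_N$ for large $N$.

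*Definition 1:* A controller has *factor* $\rho$ if, from every $x(0)\in\rho^{-1}\mathcal F_N$, the closed loop satisfies (2) and (3) at all times and converges to the origin.

### C. A Lemma on Families of Vectors

Let $\mathcal A=(a_s)$ be a finite family spanning a space $E$ of dimension $d\ge1$. For $b\in E$, define

$$\|b\|_{\mathcal A}=\min\Big\{\max_s|c_s|:\ b=\sum_sc_sa_s\Big\}.$$

Fix a basis of $E$, and let $\Delta(\mathcal A)$ be the sum of $|\det S|$ over all $d$-element subfamilies $S$ of $\mathcal A$.

*Lemma 1:* For any finite family $\mathcal B$ in $E$,

$$\sum_s\|a_s\|_{\mathcal A}\le d, \tag{5}$$

$$\Delta(\mathcal A\cup\mathcal B)\ge\Delta(\mathcal A)\Big(1+\sum_{b\in\mathcal B}\|b\|_{\mathcal A}\Big), \tag{6}$$

where the union keeps repeated vectors.

*Proof:* Let $\Delta(\mathcal A;b)$ be the sum of $|\det(S',b)|$ over the $(d-1)$-element subfamilies $S'$ of $\mathcal A$. Expand $b$ in each basis $S\subset\mathcal A$ by Cramer's rule, and average the expansions with weights $|\det S|/\Delta(\mathcal A)$. This gives $\|b\|_{\mathcal A}\le\Delta(\mathcal A;b)/\Delta(\mathcal A)$. The claims follow from $\sum_s\Delta(\mathcal A;a_s)=d\,\Delta(\mathcal A)$ and $\Delta(\mathcal A\cup\mathcal B)\ge\Delta(\mathcal A)+\sum_{b\in\mathcal B}\Delta(\mathcal A;b)$. ■

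## III. Fixed-Price Budget Algorithm

### A. Algorithm Description

Put $\ell=8+\lceil\log_2n\rceil$ and $\Lambda=2^\ell$, so that $\Lambda\ge256n$. Let $H$ be the largest integer with $\Lambda^{2H}\le2^{\lceil\log_2N\rceil}$, and define

$$T_j=2^{\lceil\log_2N\rceil}\Lambda^{2(j-H)}\ \ (j\ge0),\qquad T_{-1}=1,\qquad \bar N=8T_H. \tag{7}$$

Every $T_j$ is a power of two. Moreover, $1\le T_0<\Lambda^2$, $T_H\ge N$, and $\bar N<16N$.

Divide time into blocks by setting $b(s)=0$ for $0\le s<T_1$ and $b(s)=j$ for $T_j\le s<T_{j+1}$, $j\ge1$. The $j$th price sequence is

$$\pi_j(s)=\frac{2^{-|j-b(s)|}}{9\ell\,(s+1)},\qquad s\ge0. \tag{8}$$

The sum of $1/(s+1)$ over any block is at most $1+\ln\Lambda^4\le3\ell$. Hence $\sum_s\pi_j(s)\le1$.

Write $g^i=\sum_rg_r^i$. At time zero, subsystem $i$ solves the following convex problem for $j=0,\dots,H$:

$$\textbf{Problem 1:}\qquad e_j^i=p\eta^i+\min_{w\in\mathcal W^i(\rho x^i(0))}\ \sum_{s=0}^{N-1}\pi_j(s)\,g^i(w(s)). \tag{9}$$

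It then assigns itself the budget

$$\beta^i(t)=\frac{e^i_{b(t)}}{2p}\quad(t<\bar N),\qquad \beta^i(t)=\eta^i\quad(t\ge\bar N). \tag{10}$$

At each time $t$, it solves

$$\textbf{Problem 2:}\qquad\min\ \sum_{l=0}^{\bar N-1}\big(\|x(l)\|^2_{Q^i}+\|u(l)\|^2_{R^i}\big)+\|x(\bar N)\|^2_{P^i} \tag{11}$$

over predicted trajectories that start at $x^i(t)$, end in $\mathcal X_t^i$, and satisfy (2) and $g_r^i(x(l),u(l))\le\beta^i(t+l)$ for all $r$ and all $l<\bar N$.

**Algorithm 1:** Fixed-Price Budget Algorithm (subsystem $i$).

1. Measure $x^i(0)$ and solve Problem 1 for $j=0,\dots,H$.
2. Store the budget (10) and set $t=0$.
3. Solve Problem 2 and apply the first input.
4. Set $t\leftarrow t+1$, measure $x^i(t)$, and return to Step 3.

The fixed prices (8) take the place of the dual variables that [1] computes over the network.

### B. Main Results

*Theorem 1:* Suppose Assumptions 1 and 2 hold, and let

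$$\rho\ge2^{19}\,p\,n\,\big(8+\lceil\log_2n\rceil\big).$$

For every $M$, every $N\ge1$, and every $x(0)\in\rho^{-1}\mathcal F_N$, Algorithm 1 has the following properties.

1) Problem 1 is feasible, and Problem 2 is feasible at every time.
2) The constraints (2) and (3) hold at every time.
3) $\|x(t)\|\le c\gamma^t\|x(0)\|$, where $c>0$ and $\gamma\in(0,1)$ do not depend on $x(0)$.

*Theorem 2:* Let $1\le\mu\le\lceil n/2\rceil$. There are integers $N,T'$ and $\mu$ subsystems, satisfying Assumptions 1 and 2 with $p=1$ and $g_1^i=|u^i|$, with the following property. Place them in a network with any number of further subsystems satisfying these assumptions. If the graphs let no information pass between any two of the $\mu$ subsystems during the first $T'$ samples, then every distributed controller has factor $\rho\ge\mu/36$.

In particular, for every $n$ and $\sigma$, there is a network on a fixed directed ring for which every distributed controller has $\rho\ge n/72$.

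*Remark 2:* Suppose that $p=1$ and the network consists of $k$ isolated groups, each sharing all information internally. Giving each group $1/k$ of the resource achieves factor $k$. By Theorems 1 and 2, the best worst-case factor is therefore $\min\{k,n\}$, up to a multiplicative $O(\log2n)$.

## IV. Trajectory Construction

Fix one subsystem and drop the index $i$. Write $x[w]$ for the state component of $w$. Linear combinations of time shifts of trajectories are trajectories wherever all terms are defined.

*Proposition 1:* Let $|\cdot|_0,\dots,|\cdot|_H$ be seminorms with $\frac12|\cdot|_{j-1}\le|\cdot|_j\le2|\cdot|_{j-1}$. Let $w_0,\dots,w_H$ be trajectories on $t\ge0$ with a common initial state, such that

$$\sum_{0\le t<\tau}|w_j(t)|_j\le\tau\max\{1,\tau/T_{j+2}\}\qquad\text{for all }\tau\ge T_{j-1}. \tag{12}$$

Suppose that their states lie in a symmetric convex set $\Omega$ for $t\ge N$. Then there are a time $k_e\in[4T_H,8T_H)$ and a trajectory $w^*$ on $[0,k_e]$ with the same initial state such that

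$$|w^*(t)|_{b(t)}\le2274\,n\quad(0\le t<k_e),\qquad x[w^*](k_e)\in2\Omega. \tag{13}$$

### A. Smoothing One Trajectory

For a power of two $L$, call $I_L=\{L,\dots,2L-1\}$ a *layer*. Let $w$ be a trajectory on $t\ge0$. A pair $(k,k')\in I_L\times I_{2L}$ is a *link* of $w$ if there are coefficients $|c_s|\le48n/L$ such that

$$\tilde w(t)=\sum_{s\in I_L}c_s\,w(s+t-k)$$

has the same state as $w$ at $t=k$ and at $t=k'$. Since $k'-k<3L$, every seminorm then satisfies

$$|\tilde w(t)|\le\frac{48n}{L}\sum_{0\le s<5L}|w(s)|,\qquad k\le t<k'. \tag{14}$$

A point $k\in I_L$ is *good* for $w$ if it is linked to at least three quarters of $I_{2L}$.

*Lemma 2:* In every layer, more than three quarters of the points are good for $w$.

*Proof:* Fix $\delta$ with $1\le\delta<3L$. The vectors $(x(s),x(s+\delta))$, $s\in I_L$, span a space of dimension at most $2n$. If they all vanish, every pair in $I_L\times I_{2L}$ with difference $\delta$ is a link. Otherwise, by (5), fewer than $L/24$ of them have norm above $48n/L$ with respect to this family. In both cases, fewer than $L/24$ pairs with difference $\delta$ fail to be links.

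Hence fewer than $L^2/8$ pairs fail in total. A point that is not good belongs to more than $L/2$ failing pairs, so there are fewer than $L/4$ such points. ■

### B. Passing Between Two Trajectories

The next lemma writes a vector in terms of much earlier vectors, up to a small remainder. Put $\varepsilon=\Lambda^{-7}$.

*Lemma 3:* Let $j\ge1$, $D=3T_{j-1}$, and $S=\{-2T_{j-1},\dots,T_j-1\}$. Let $\xi(s)$, $s\in S$, be vectors in a space of dimension at most $n$. There is a power of two $L\in[T_j/\Lambda,T_j)$ such that more than three quarters of the points $k\in I_L$ admit a representation

$$\xi(k)=\sum_{s\in S,\ s<k-D}\alpha_s\xi(s)+\varepsilon\sum_{s\in S}\alpha'_s\xi(s),\qquad|\alpha_s|,|\alpha_s'|\le\frac{64n}{L}. \tag{15}$$

*Proof:* We may assume that the vectors span a space of dimension $d\ge1$. For each integer $m$, let $W_m=S\cap[mD,(m+1)D)$. Let $\mathcal A_m$ consist of all $\varepsilon\xi(s)$ with $s\in S$, together with all $\xi(s)$ with $s\in S$ and $s<mD$.

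For $k\in W_{m+1}$, put $\gamma_k=\|\xi(k)\|_{\mathcal A_m}$. Since $s<mD$ implies $s<k-D$, a representation of the form (15) exists with coefficients bounded by $\gamma_k$.

We have $|W_{m+1}|\le D$, and $\min\{1,a\}\le\log_2(1+a)$ for $a\ge0$. Thus (6) gives

$$\sum_{k\in W_{m+1}}\min\{\gamma_k,1/D\}\le\log_2\Big(1+\sum_{k\in W_{m+1}}\gamma_k\Big)\le\log_2\frac{\Delta(\mathcal A_{m+2})}{\Delta(\mathcal A_m)}.$$

The numbers $\Delta(\mathcal A_m)$ are nondecreasing in $m$. They lie between $\varepsilon^d\Delta_0$ and $(1+\varepsilon)^d\Delta_0$, where $\Delta_0=\Delta((\xi(s))_{s\in S})$. Summing over $m$ therefore yields

$$\sum_{k\in S}\min\{\gamma_k,1/D\}\le2n\log_2(1+\Lambda^7)\le16n\ell.$$

There are $\ell$ disjoint layers with $T_j/\Lambda\le L<T_j$, all contained in $S$. On one of them the sum is at most $16n$. On that layer, fewer than $L/4$ points have $\min\{\gamma_k,1/D\}>64n/L$. Finally,

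$$\frac{64n}{L}\le\frac{64n}{\Lambda T_{j-1}}\le\frac1{4T_{j-1}}<\frac1D,$$

so all remaining points have $\gamma_k\le64n/L$. ■

### C. Proof of Proposition 1

We follow a smoothed version of $w_j$ between switching times $k_j$ and $k_{j+1}$. A correction $y_{j+1}$ carries out each switch. It leaves a small remainder $z_{j+1}$, which is absorbed at the next switch.

*Step 1 (construction).* Extend each $w_j$ by zero to $t<0$. Because the initial states agree, each difference $w_j-w_{j-1}$ is a trajectory on all of $\mathbb Z$. Set $k_0=0$ and $z_0=0$.

Let $1\le j\le H$. Suppose that $k_{j-1}$ has been chosen and that $z_{j-1}$ is a trajectory on $\mathbb Z$ vanishing for $t<-2T_{j-1}$. Then

$$v_j=w_j-w_{j-1}-z_{j-1}$$

is also a trajectory on $\mathbb Z$ vanishing for $t<-2T_{j-1}$. Apply Lemma 3 to $\xi=x[v_j]$, and call the resulting layer $I_{L_j}$. It lies strictly after the layer containing $k_{j-1}$ when $j\ge2$, and strictly after $I_1$ when $j=1$.

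Start at $k_{j-1}$, which is good for $w_{j-1}$ by the previous stage. For $j=1$, start instead at time $1$, which is good for $w_0$ by Lemma 2. Move along links of $w_{j-1}$ through consecutive layers, always to a point that is good for $w_{j-1}$. On entering $I_{L_j}$, choose instead a point $k_j$ that

- is linked to the current point by a link of $w_{j-1}$;
- is good for $w_j$;
- admits the representation (15).

Each requirement excludes at most a quarter of the layer, so all these choices are possible. With the coefficients of (15) at $k=k_j$, define

$$y_j(t)=\sum_s\alpha_s\,v_j(t-k_j+s),\qquad z_j(t)=-\varepsilon\sum_s\alpha'_s\,v_j(t-k_j+s). \tag{16}$$

Both are trajectories on $\mathbb Z$. The arguments in $y_j(t)$ are less than $t-3T_{j-1}$. Hence $y_j$ vanishes for $t\le T_{j-1}$, and in particular at $k_{j-1}$. The arguments in $z_j(t)$ are less than $t+T_j$, so $z_j$ vanishes for $t<-2T_j$, as the recursion requires. By (15),

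$$x[w_{j-1}+z_{j-1}+y_j](k_j)=x[w_j+z_j](k_j). \tag{17}$$

After $k_H$ (after time $1$ if $H=0$), continue along links of $w_H$ through good points to a point $k_e\in I_{4T_H}$. Put $k_{H+1}=k_e$ and $y_{H+1}=0$.

Let $\tilde w_j$ be the concatenation of the link trajectories between $k_j$ and $k_{j+1}$, with $\tilde w_0(0)=w_0(0)$. It has the same state as $w_j$ at both ends. By (17),

$$w^*(t)=\tilde w_j(t)+z_j(t)+y_{j+1}(t),\qquad k_j\le t<k_{j+1}, \tag{18}$$

defines a trajectory with the prescribed initial state. Its state at $k_e$ is $x[w_H+z_H](k_e)$.

*Step 2 (the remainders stay small).* Define

$$\Gamma_j(v)=\sup_{\tau\ge T_j}\frac{T_j}{\tau^2}\sum_{t<\tau}|v(t)|_j,$$

where the sum includes negative $t$. We claim that $\Gamma_j(z_j)\le\Lambda^{-4}$ for $j\ge0$ and $\Gamma_j(v_j)\le4$ for $j\ge1$. The claim holds for $z_0$.

For $j\ge1$, (12) gives $\Gamma_j(w_j)\le1$ and $\Gamma_j(w_{j-1})\le2$. By induction, $\Gamma_j(z_{j-1})\le2\Lambda^2\Gamma_{j-1}(z_{j-1})\le1$. Thus $\Gamma_j(v_j)\le4$.

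The sum defining $z_j$ has at most $2T_j$ terms, and its coefficients satisfy

$$\varepsilon|\alpha'_s|\le\Lambda^{-7}\,\frac{64n\Lambda}{T_j}\le\frac{\Lambda^{-5}}{4T_j}. \tag{19}$$

Hence, for $\tau\ge T_j$,

$$\sum_{t<\tau}|z_j(t)|_j\le\frac{\Lambda^{-5}}2\sum_{t<2\tau}|v_j(t)|_j\le8\Lambda^{-5}\frac{\tau^2}{T_j}.$$

Since $\Lambda\ge8$, the claim follows.

*Step 3 (pointwise bounds).* Each link used in $\tilde w_j$ starts in a layer with $T_{j-1}\le L<T_{j+1}$. Thus (12) with $\tau=5L$ and (14) give $|\tilde w_j(t)|_j\le240n$. At $t=0$, (12) gives $|w_0(0)|_0\le1$.

For $j\ge1$ and $t<T_{j+1}$, (19) gives

$$|z_j(t)|_j\le\frac{\Lambda^{-5}}{4T_j}\sum_{s<2T_{j+1}}|v_j(s)|_j\le\frac{\Lambda^{-5}}{4T_j}\cdot\frac{16T_{j+1}^2}{T_j}=\frac4\Lambda\le1.$$

To bound $y_j$, we use $T_j/\Lambda\le L_j\le T_j/2$. By (12) and Step 2,

$$\sum_{s<2L_j}|w_j(s)|_j\le2L_j,\qquad\sum_{s<2L_j}|w_{j-1}(s)|_j\le4L_j,$$

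$$\sum_{s<2L_j}|z_{j-1}(s)|_j\le2\Lambda^{-4}\frac{T_j^2}{T_{j-1}}=2\Lambda^{-2}T_j\le L_j.$$

For $t<k_j$, all arguments in $y_j(t)$ are below $2L_j$. Therefore $|y_j(t)|_j\le(64n/L_j)\cdot7L_j=448n$, and so $|y_j(t)|_{j-1}\le896n$.

Inserting these bounds in (18) gives $|w^*(t)|_j\le1137n$ for $k_j\le t<k_{j+1}$. On this interval $b(t)\in\{j-1,j\}$, which proves the first part of (13).

*Step 4 (terminal state).* We show by induction that $x[z_j](t)\in\Omega$ for $t\ge N+2T_j$. This holds for $j=0$. If it holds for $j-1$, then $x[v_j](t)\in3\Omega$ for $t\ge N+2T_{j-1}$.

For $t\ge N+2T_j$, every argument in $z_j(t)$ is at least $t-T_j-2T_{j-1}\ge N+2T_{j-1}$. By (19), the absolute values of the coefficients sum to at most $\Lambda^{-5}/2\le1/3$. This completes the induction. Since $k_e\ge4T_H\ge N+2T_H$, we obtain $x[w^*](k_e)\in2\Omega$. ■

## V. Feasibility and Stability Analysis

We first show that the self-assigned budgets are compatible.

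*Lemma 4:* If $\rho x(0)\in\mathcal F_N$, then Problem 1 is feasible, and for all $t\ge0$ and $1\le j\le H$,

$$\sum_{i=1}^M\beta^i(t)\le1,\qquad\beta^i(t)\ge\frac{\eta^i}2,\qquad\frac12\le\frac{e^i_j}{e^i_{j-1}}\le2.$$

*Proof:* Take trajectories $w^i\in\mathcal W^i(\rho x^i(0))$ that jointly satisfy (3). They are feasible for (9), so

$$\sum_ie_j^i\le p\sum_i\eta^i+\sum_{s<N}\pi_j(s)\sum_ig^i(w^i(s))\le2p.$$

Together with $\sum_i\eta^i\le1$, this gives the first bound. The second follows from $e_j^i\ge p\eta^i$. The third follows from $\frac12\pi_{j-1}\le\pi_j\le2\pi_{j-1}$. ■

*Proof of Theorem 1:*

*Proof of 1).* Fix a subsystem and drop its index. Let $w_j$ attain the minimum in (9). Let $h$ be the norm whose unit ball is $\mathcal X\times\mathcal U$, and put

$$|w|_j=\frac1{72\ell}\max\{h(w),\,g(w)/e_j\}.$$

By Lemma 4, consecutive seminorms differ by at most a factor of two. We have $h(w_j(s))\le1$ for all $s$, and $g(w_j(s))\le p\eta$ for $s\ge N$. Hence $\sum_s\pi_j(s)h(w_j(s))\le1$ and $\sum_s\pi_j(s)g(w_j(s))\le e_j$. By (8), this implies

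$$\sum_{s\ge0}\frac{|w_j(s)|_j}{(s+1)\,2^{|j-b(s)|}}\le\frac14. \tag{20}$$

Let $\tau\ge T_{j-1}$ and $0\le s<\tau$. The denominator in (20) is bounded as follows.

- If $b(s)\le j-2$, it is at most $T_{b(s)+1}2^{j-b(s)}\le4T_{j-1}\le4\tau$.
- If $|b(s)-j|\le1$, it is at most $2\tau$.
- If $b(s)\ge j+2$, it is at most $4\tau T_{b(s)}/T_{j+2}\le4\tau^2/T_{j+2}$.

Thus (12) holds. Proposition 1, with $\Omega=\mathcal X_t$, gives a trajectory $w^*$ from $\rho x(0)$ such that

$$\max\{h(w^*(t)),\,g(w^*(t))/e_{b(t)}\}\le72\cdot2274\,n\ell\le2^{18}n\ell\le\frac\rho{2p},\qquad t<k_e.$$

Consequently, $w^*/\rho$ starts at $x(0)$ and satisfies (2) and the budget (10) for $t<k_e$. Its state at $k_e$ lies in $\frac12\mathcal X_t$. Continue it with $u=Kx$ up to time $\bar N$. On this last part, each consumption is at most $\eta/2\le\beta(t)$. Hence Problem 2 is feasible at $t=0$.

Recursive feasibility follows by the standard shift argument [18]. The appended input $Kx$ acts at absolute time $t+\bar N\ge\bar N$, when the budget equals $\eta$. It is therefore admissible by (4).

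*Proof of 2).* The applied inputs satisfy (2) and $g_r^i\le\beta^i(t)$. Summing over $i$ and using Lemma 4 gives (3).

*Proof of 3).* Let $V(t)$ be the optimal value of Problem 2. The shifted solution and the Riccati equation give

$$V(t+1)\le V(t)-\|x(t)\|_Q^2,\qquad V(t)\ge\|x(t)\|_Q^2.$$

If $x(t)\in\frac12\mathcal X_t$, the feedback $K$ is feasible because $\beta\ge\eta/2$, so $V(t)\le\|x(t)\|_P^2$. Otherwise, $\|x(t)\|$ is bounded away from zero, while $V(t)$ is uniformly bounded by compactness of $\mathcal X$ and $\mathcal U$. Thus $V(t)\le c_1\|x(t)\|^2$, with $c_1$ independent of $t$ and $x(0)$. It follows that $V$ decreases geometrically, which proves the claim. ■

*Remark 3:* The constant $2^{19}$ has not been optimized, and it need not be used in an implementation. Subsystem $i$ may choose any $\rho^i$ for which Problem 1 and the initial Problem 2 are feasible. Each $e_j^i$ is nondecreasing in $\rho^i$, so conclusions 1)–3) hold whenever $(\max_i\rho^i)\,x(0)\in\mathcal F_N$.

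*Remark 4:* As in [1], the initial state is assumed to lie in a feasible set. If a certificate is wanted, it suffices to check local feasibility and the $H+1$ scalar inequalities $\sum_ie_j^i\le2p$ once, at time zero. This is the only task for which a network would be used.

## VI. Worst-Case Examples

### A. Proof of Theorem 2

*The subsystems.* Choose distinct primes $q_1,\dots,q_\mu>2\mu$, and put $N=T=q_1\cdots q_\mu$ and $\lambda=2^{1/T}$. Subsystem $a\in\mathbb Z^\mu$ has a real scalar input, one real coordinate $x_0$, and complex coordinates $x_1,\dots,x_{\mu-1}$. With $\omega_k=2\pi k/q_a$, its dynamics are

$$x_k(t+1)=\lambda e^{-\mathrm i\omega_k}\big(x_k(t)+u(t)\big),\qquad0\le k<\mu.$$

Its real order is $2\mu-1\le n$. Its eigenvalues are distinct and the input acts on every mode, so it is controllable. Let $\mathcal U=[-1,1]$, and let $\mathcal X$ bound each real coordinate by $T$ in absolute value. The solution is

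$$x_k(t)=(\lambda e^{-\mathrm i\omega_k})^t\Big(x_k(0)+\sum_{s<t}\lambda^{-s}e^{\mathrm i\omega_ks}u(s)\Big). \tag{21}$$

For $\phi\in\{0,\dots,q_a-1\}$, define the normalized Fejér kernel

$$f_{a,\phi}(s)=\frac1{\mu^2}\Big|\sum_{k=0}^{\mu-1}e^{\mathrm i\omega_k(s-\phi)}\Big|^2=\sum_{|k|<\mu}\frac{\mu-|k|}{\mu^2}e^{\mathrm i\omega_k(s-\phi)}\in[0,1].$$

Its mean over a period in $s$, and its mean over $\phi$, both equal $1/\mu$. The mean of its square is $(2\mu^2+1)/(3\mu^3)\ge2/(3\mu)$. Let $x^{a,\phi}$ be the state with coordinates

$$x^{a,\phi}_k=-\frac16\sum_{s=0}^{T-1}e^{\mathrm i\omega_ks}f_{a,\phi}(s).$$

All further subsystems start at zero.

*Every choice of phases is centrally feasible.* Fix $\phi_1,\dots,\phi_\mu$ and write $f_a=f_{a,\phi_a}$. Put $\theta=(1-1/\mu)^{\mu-1}\ge1/e$, with $\theta=1$ if $\mu=1$. Apply

$$u^a(s)=\frac{\lambda^s}{6\theta}\,f_a(s)\prod_{a'\ne a}\big(1-f_{a'}(s)\big),\qquad0\le s<T,$$

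and zero input to the further subsystems.

The sum $\sum_af_a\prod_{a'\ne a}(1-f_{a'})$ is the probability of exactly one success in independent trials, so it is at most one. Hence $\sum_a|u^a(s)|\le2e/6<1$.

By the Chinese remainder theorem, the product over $a'\ne a$ has mean $\theta$ on each residue class modulo $q_a$ in $\{0,\dots,T-1\}$. Thus (21) gives $x^a(T)=0$. It then also gives $|x_k^a(t)|\le\sum_{t\le s<T}|u^a(s)|\le T$. The initial state therefore belongs to $\mathcal F_N$.

*Lower bound.* Consider a distributed controller with factor $\rho$. We may assume $\rho\le\mu$. Put $L=\lceil\log_2(36\mu)\rceil$ and $T'=LT$, and start the subsystems at $x^{a,\phi_a}/\rho$.

For $s<T'$, the input of subsystem $a$ depends on the phases only through $\phi_a$. Let $E_a(s)$ be its largest absolute value over $\phi_a$. The phases can be chosen independently, and all consumptions are nonnegative. Hence (3) implies

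$$\sum_aE_a(s)\le1,\qquad s<T'. \tag{22}$$

The state remains bounded, so the bracket in (21) tends to zero for every $k$. Combine these identities and their conjugates with the Fourier coefficients of $f_{a,\phi}$, where $\phi=\phi_a$. This gives

$$\sum_{s\ge0}\lambda^{-s}u^a(s)f_{a,\phi}(s)=\frac1{6\rho}\sum_{s<T}f_{a,\phi}(s)^2\ge\frac T{9\mu\rho}.$$

Since $|u^a|\le1$, the terms with $s\ge T'$ contribute at most $2^{1-L}T/\mu\le T/(18\mu\rho)$. Therefore, for every $\phi$,

$$\sum_{s<T'}\lambda^{-s}E_a(s)f_{a,\phi}(s)\ge\frac T{18\mu\rho}.$$

Average over $\phi$, sum over $a$, and use (22) to obtain

$$\frac{\mu T}{18\rho}\le\sum_{s\ge0}\lambda^{-s}\le2T.$$

Thus $\rho\ge\mu/36$.

For the last assertion, take $\mu=\lceil n/2\rceil$. Space these subsystems equally on a directed ring with $M=\mu(\sigma T'+1)$ nodes, and fill the other nodes with scalar subsystems. Information travels one edge per round, so it cannot pass between two of the $\mu$ subsystems within $T'$ samples. ■

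### B. Constraints That Allow Cancellation

Replace (3) by the signed constraint $|\sum_iu^i|\le1$. Let subsystem 1 be $x^1(t+1)=2x^1(t)+u^1(t)$ with $|x^1|,|u^1|\le M$. Let the others be $x^i(t+1)=u^i(t)$ with $|x^i|,|u^i|\le1$, starting at zero.

From $x^1(0)=\pm M/2$, a central controller reaches the origin in two steps. It first applies $u^1=\mp M$ and $u^i=\pm1$ for $i\ge2$, and then applies zero.

Now compare the two runs from $x^1(0)=\pm M/(2\rho)$ without communication. The subsystems $i\ge2$ act identically in both runs, so the two inputs of subsystem 1 differ by at most $2$ at every time. The difference $\delta$ of its two states then satisfies $|\delta(t+1)|\ge2|\delta(t)|-2$. It stays bounded only if $|\delta(0)|=M/\rho\le2$. Hence $\rho\ge M/2$, even though $n=1$. Theorem 1 therefore does not extend to signed constraints.

## VII. Conclusion

For decoupled nominal linear systems with symmetric local constraints and $p$ shared resources measured by seminorms, MPC without communication retains the centralized feasible set up to a factor $O(pn\log2n)$. This factor is independent of the number of subsystems and of the horizon. For one resource, it is optimal in the worst case up to the logarithm, even among controllers that use any fixed number of communication rounds per sample. When contributions can cancel, the loss without communication can grow linearly with the network. We have not settled whether the logarithm can be removed, what the sharp dependence on $p$ is, or whether a similar guarantee holds under persistent disturbances.
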